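\documentclass[12pt]{amsart}

\usepackage{amssymb, amsmath}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lm}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\Lat}{\mathcal L}
\newcommand{\Q}{\mathcal Q}
\newcommand{\St}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Finite Markov bases inside the marginal polytope]{Finite Markov Bases and Optimal Relaxation Times inside the Marginal Polytope of the $p_1$ Model and Its Extensions}
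\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Exact goodness-of-fit tests for the $p_1$ model are run by walking on the set of networks that share the observed sufficient statistics. We show that the moves needed by the walk, and its speed, are controlled by the position of these statistics in the marginal polytope. For every $\delta>0$, one finite list of moves, taken up to relabeling of the nodes, connects every fiber at relative depth $\delta$ in the polytope, whatever the number $n$ of nodes. This includes every network whose fitted probabilities are at least $\delta$. The relaxation time is of order $n^2$, which is optimal. The theorem holds for all exchangeable log-linear models with finitely many states per cell, among them hierarchical models for binary tables of any dimension, and the relaxation time is always of the order of the number of cells. In this generality the size of the moves must grow as $\delta$ tends to zero.
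\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A statistical model for a network is usually fitted to a single observed graph, and the number of its parameters grows with the number of nodes. The classical asymptotic tests of fit are then unreliable. The standard substitute is an exact conditional test, which compares the observed network with its \emph{fiber}, the set of all networks with the same sufficient statistics. Following Diaconis and Sturmfels \cite{DS}, one explores the fiber by a random walk. This requires a set of moves that connects the fiber, called a Markov basis, and a bound on the time that the walk needs.

Petrovi\'c, Rinaldo and Fienberg \cite{PRF} took up this program for the $p_1$ model of Holland and Leinhardt \cite{HL}. They stressed that a move is of use only if it leaves exactly one observation on each dyad, and they conjectured that Markov bases can be assembled from those of smaller subnetworks. Separately, they studied the marginal polytope, whose relative interior is the set of statistics for which the maximum likelihood estimate (MLE) exists. Gross, Petrovi\'c and Stasi \cite{GPS} later gave an irreducible walk, whose moves have unbounded size.

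For graphs and binary matrices with given degrees, small switches connect all fibers, and polynomial mixing is now known for all degrees \cite{FQW,OAI}; see \cite{GS} for digraphs. Reciprocation changes the problem. A fiber becomes a set of edge colorings with constraints on several colors, and for three colors with prescribed degrees even nonemptiness is NP-complete \cite{DGM}. For contingency tables, Markov bases are finite up to symmetry when only one variable, or a set of non-interacting variables, has many levels \cite{AT,SS,HS}. De Loera and Onn \cite{DO} showed that this fails for three-way tables with fixed two-way margins. Connectivity for margins in the interior has been studied for particular models by primary decomposition \cite{KRS}.

In this article we show that the two subjects of \cite{PRF} are tied together. If the sufficient statistics stay a fixed relative distance away from the boundary of the marginal polytope, then moves on subnetworks of bounded size connect the fiber, and the walk relaxes in a number of steps proportional to the number of dyads. The statement is deterministic. It covers every such fiber and every starting network, including those that are very unlikely under the model, and its hypothesis can be checked from the fitted probabilities. The proof applies equally to multirelational networks, blockmodels, hypergraphs, block designs and multiway binary tables. To our knowledge, neither the connectivity nor a polynomial mixing bound on these fibers was previously available for $p_1$ with reciprocation or for three-way binary tables.

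The paper is organized as follows. Section \ref{sec:model} introduces the models and states the main theorem. Section \ref{sec:markov} proves connectivity, and Section \ref{sec:gap} determines the order of the spectral gap. Section \ref{sec:discussion} describes what remains open.

\section{The $p_1$ Model and Its Extensions}\label{sec:model}

In the $p_1$ model the dyads are independent, and the dyad $\{i,j\}$ is in one of four states $(a,b)\in\{0,1\}^2$, where $a$ records the edge $i\to j$ and $b$ the edge $j\to i$. The probabilities are
\[
p_{ij}(a,b)\propto\exp\bigl(a(\alpha_i+\beta_j+\theta)+b(\alpha_j+\beta_i+\theta)+ab\,\rho_{ij}\bigr).
\]
The three versions considered in \cite{PRF} have the following sufficient statistics:
\begin{enumerate}
\item for $\rho_{ij}=0$, the in-degrees and out-degrees;
\item for $\rho_{ij}=\rho$, these and the total number of reciprocated dyads;
\item for $\rho_{ij}=\rho+\rho_i+\rho_j$, these and the number of reciprocated dyads at each node.
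\end{enumerate}
We use only two features of these models: the names of the nodes play no role, and each statistic is attached to fewer nodes than a dyad has.

\begin{defn}\label{def:model}
Fix integers $r\ge0$ and $q\ge1$. Every node has one of $q$ \emph{types}, and a \emph{cell} is a set of $r$ nodes. An \emph{exchangeable log-linear model of order $r$} consists of
\begin{itemize}
\item a finite nonempty set $\St_c$ of \emph{states} for each cell $c$;
\item a finite index set $\mathcal I_G$ for each set $G$ of fewer than $r$ nodes;
\item a vector $a_G(s)\in\Z^{\mathcal I_G}$ for each $s\in\St_c$ and each $G\subsetneq c$.
\end{itemize}
We require that type-preserving bijections between sets of nodes induce bijections between the corresponding sets $\St_c$ and $\mathcal I_G$, compatibly with composition and with the vectors $a_G(s)$.
\end{defn}

Let $V$ be a set of $n$ nodes. A \emph{network} $x$ on $V$ assigns a state $x_c$ to each cell $c\subseteq V$. We identify $x$ with the $0/1$ vector $\sum_c e_{c,x_c}$, and write $\X_V$ for the set of networks. The design matrix $A$ is given by
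\[
(Ax)_G=\sum_{c\supset G}a_G(x_c),
\]
and the fiber of $t$ is $\T_t=\{x\in\X_V: Ax=t\}$. The constraint of one observation per cell is built into $\X_V$.

\begin{eg}
The $p_1$ models have $r=2$ and $q=1$. The degrees are attached to single nodes and the total number of reciprocated dyads to $G=\emptyset$. With more states we obtain the multirelational models of \cite{FMW}, and with more types we obtain blockmodels. With two states and general $r$ we obtain $r$-uniform hypergraphs in which the number of edges through each $j$-set is prescribed, for some $j<r$. Simple block designs are a special case.
\end{eg}

\begin{eg}
Let $q=r$, and give a single state to every cell that misses a type. The remaining cells are those of an $r$-way table, and we obtain every non-saturated hierarchical model for binary tables. A categorical response observed a fixed number of times per cell is also covered: take the sequences of outcomes as the states.
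\end{eg}

\subsection{The marginal polytope and the goodness-of-fit problem}

Let $\D_V$ be the convex hull of $\X_V$. It is a product of simplices, and its image $P_A=A\D_V$ is the marginal polytope. The MLE exists exactly when $t$ lies in the relative interior of $P_A$ \cite[Section 4]{PRF}, that is, when $t=Ap$ for a strictly positive $p\in\D_V$. We make this condition quantitative.

\begin{defn}
A vector $t$ is \emph{$\delta$-deep} if every type has at least $\delta n$ nodes and $t=Ap$ for some $p\in\D_V$ with all coordinates at least $\delta$. The fiber $\T_t$ and its elements are then also called $\delta$-deep.
\end{defn}

For $p_1$ the condition on types is vacuous, and the $\delta$-deep vectors form the copy of $P_A$ shrunk by the factor $1-4\delta$ toward the image of the uniform distribution. Depth is computed by a linear program. It is at least the smallest fitted probability, since the MLE satisfies $A\hat p=t$. The notion is close to the tameness of Barvinok and Hartigan \cite{BH}.

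Under the model, the conditional distribution on a fiber is uniform. We allow, more generally,
\begin{equation}\label{eq:mu}
\mu(x)\propto\prod_c\omega_c(x_c),\qquad x\in\T_t,\qquad \delta\le\omega_c(s)\le1,
\end{equation}
with arbitrary weights. These are the conditional distributions under alternatives with independent cells.

The \emph{$k$-node walk} chooses a uniformly random set $S$ of $k$ nodes and resamples the cells inside $S$ from $\mu$, given all other cells. In other words, it replaces the subnetwork on $S$ by a subnetwork with the same sufficient statistics. Up to relabeling, it uses finitely many moves.

\begin{theorem}[Finite Markov bases and optimal relaxation]\label{thm:main}
For every exchangeable log-linear model of order $r\ge1$ and every $\delta>0$, there are $k$ and $\gamma>0$ such that the following holds for every $n$ and every $\delta$-deep fiber on $n$ nodes.
\begin{enumerate}
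\item The fiber is connected by moves that involve at most $k$ nodes.
\item If $n\ge k$ and the fiber has more than one point, then for every distribution \eqref{eq:mu} the spectral gap of the $k$-node walk lies between $\gamma n^{-r}$ and $k^rn^{-r}$.
\end{enumerate}
\end{theorem}

The walk is an average of orthogonal projections, so its spectrum is nonnegative, and $\log(1/\min\mu)=O(n^r)$. The usual spectral bounds on the total variation distance and on the variance of ergodic averages give the following consequence.

\begin{cor}[Exact tests for $p_1$]
Fix $\delta>0$ and one of the three $p_1$ models. Suppose that the observed network has an MLE with all fitted probabilities at least $\delta$. Run the $k$-node walk from it for $O(n^4+n^2\log(1/\varepsilon))$ steps, and then average over $O(n^2/\varepsilon^2)$ further steps. For any test statistic, this estimates the exact conditional $p$-value with root mean square error at most $\varepsilon$.
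\end{cor}

A test of fit has to work when the model is false. The next statement, proved in Section \ref{sec:sub}, shows that the hypothesis of the theorem holds under a wide class of alternatives, including ones with dependent cells.

\begin{prop}\label{prop:typical}
Suppose that every type has at least $\delta n$ nodes. Let $x$ be a random network such that, for some ordering of the cells, each state has conditional probability at least $2\delta$ given the earlier cells. Then $x$ is $\delta$-deep with probability $1-e^{-\Omega(n)}$.
\end{prop}

In general $k$ must depend on $\delta$, even for large $n$. The following example is a blown-up form of the fact that cyclic Latin squares of prime order have no small trades \cite{DK}.

\begin{eg}\label{eg:lower}
Consider binary three-way tables with fixed two-way margins. Let $P>3^k$ be a prime, and let $3P$ divide $n$. Take $n/3$ nodes of each type and label them evenly by residues $\lambda_i\in\Z_P$. Put $x_{ijl}=1$ exactly when $\lambda_i+\lambda_j+\lambda_l=0$. The constant table $1/P$ has the same margins, so $x$ is $1/P$-deep. The table defined by $\lambda_i+\lambda_j+\lambda_l=1$ is another point of the fiber.

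However, no move on $k$ nodes applies to $x$. Given $k$ nodes, the pigeonhole principle yields $h\not\equiv0$ and integers $z_i\equiv h\lambda_i \pmod P$ with $|z_i|<P/3$ at these nodes. On the subtable, $x_{ijl}=1$ exactly when $z_i+z_j+z_l=0$. The sum $\sum x_{ijl}(z_i+z_j+z_l)^2$ over the subtable is determined by its two-way margins, and it vanishes. So any subtable with the same margins is entrywise at most $x$, and hence equals $x$. Thus $k\ge\log_3(1/\delta)-1$ is necessary for this model.
\end{eg}

\section{Markov Bases of Deep Fibers}\label{sec:markov}

From now on the model is fixed. Constants $C$, implied constants, and the meaning of ``$n$ large'' depend only on the model and on $\delta$, unless we say otherwise.

Let $\Lat$ be the lattice of integer vectors $v=(v_{c,s})$ with $\sum_s v_{c,s}=0$ for every cell $c$. This is the multi-homogeneity condition of \cite{PRF}. We call the elements of $\Lat$ \emph{changes}, and put $\K=\Lat\cap\ker A$. A change of the form $e_{c,s'}-e_{c,s}$ is \emph{elementary}. We write $\supp v$ for the set of cells on which $v$ is nonzero, $N(v)$ for the union of these cells, and $|v|$ for the number of nodes in $N(v)$. A change $v$ is \emph{applicable} at $x$ if $x+v\in\X_V$. A \emph{move} is an element of $\K$ that is applicable at some network. If changes with disjoint supports are applicable at $x$, then so is their sum.

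For a set $F$ of at most $r$ nodes, the \emph{link} of $F$ is the model of order $r-|F|$ on the other nodes in which the cell $R$ has the states of $F\cup R$ and the set $G$ has the statistics of $F\cup G$. Its design matrix $A^F$ is the part of $A$ formed by the cells and statistics that contain $F$. Up to isomorphism there are finitely many links.

We first describe $\K$ without regard to applicability. We then show that in a deep network any change can be imitated locally by an applicable one, and deduce connectivity from this.

\subsection{The lattice of moves}

The arguments of this subsection follow the theory of integral designs \cite{GJ,Wil}. They are also related to finite generation for FI-modules \cite{CEFN}.

\begin{lm}[Octahedral relations]\label{lm:oct}
Let $v\in\Lat$ be supported on cells containing $F$, with $A^Fv=0$. For $i\in F$ choose distinct nodes $i^*\notin N(v)\cup F$, with $i^*$ of the same type as $i$. For $I\subseteq F$, let $v^I$ be obtained from $v$ by renaming $i$ as $i^*$ for all $i\in I$. Then $\sum_{I\subseteq F}(-1)^{|I|}v^I\in\K$.
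\end{lm}

\begin{proof}
Consider the statistics attached to a set $G$. If $G$ contains neither $i$ nor $i^*$ for some $i\in F$, then the terms $I$ and $I\cup\{i\}$ cancel for each $I\not\ni i$. Otherwise, fix $I$. Either $G\not\subseteq N(v^I)$, or $(Av^I)_G$ is a renamed copy of $(Av)_{G'}$ for some $G'\supseteq F$. In both cases $(Av^I)_G=0$.
\end{proof}

When $F$ is a whole cell, the condition $A^Fv=0$ is vacuous. For $p_1$, the lemma then gives the moves that change $s$ to $s'$ on $\{i,j\}$ and $\{i^*,j^*\}$, and $s'$ to $s$ on $\{i^*,j\}$ and $\{i,j^*\}$. Quartics of this kind appear in the computations of \cite{PRF}.

\begin{lm}[A local right inverse]\label{lm:inverse}
There is an integer $w$ with the following property. Call $W\subseteq V$ an \emph{anchor} if it has exactly $w$ nodes of each type. For every anchor there is a linear map $J_W$ from the space of statistics to $\Lat\otimes\mathbb R$ such that
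\begin{enumerate}
\item $J_WAv\in\Lat$ and $AJ_WAv=Av$ for all $v\in\Lat$;
\item the image of a coordinate vector attached to $G$ is supported on cells inside $G\cup W$, and its entries are bounded by a constant of the model.
\end{enumerate}
Consequently $\Pi_W=\mathrm{id}-J_WA$ is a projection of $\Lat$ onto $\K$. If $g$ is an elementary change at $c$, then $N(\Pi_Wg)\subseteq c\cup W$, and these vectors generate $\K$.
\end{lm}

\begin{proof}
We use induction on the order. For $r=0$ there are no statistics, and we take $w=0$. For $r\ge1$, let $w'$ be the largest of the constants for the links of nonempty sets, and put $w=w'+2r$.

Define the \emph{level} of a cell $c$ as $|c\setminus W|$. For $F\subseteq V\setminus W$, let $\Lat_F$ consist of the changes supported on cells with $c\setminus W=F$. Let $A_F$ be the restriction of $A$ to $\Lat_F$ and to the sets $G$ with $G\setminus W=F$. This is the design matrix of the link of $F$ on the node set $W$. We claim:
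\begin{itemize}
\item[$(*)$] if $v\in\Lat_F$ and $A_Fv=0$, then $Av=Av'$ for a change $v'$ supported on cells of level less than $|F|$.
\end{itemize}
For $F=\emptyset$ take $v'=0$. Otherwise, by induction, $v$ is an integer combination of elements of $\ker A_F$ that each use at most $w'+r$ nodes of each type in $W$. Apply Lemma \ref{lm:oct} to each of them, with the nodes $i^*$ chosen among the unused nodes of $W$. This proves $(*)$.

The group $A_F\Lat_F$ is free abelian, so $A_F$ has a $\Z$-linear section on it. Extend the section to a real linear map $\sigma_F$. The pair $(F,W)$ has finitely many isomorphism types, so the maps $\sigma_F$ can be chosen uniformly bounded.

Given a vector of statistics $\tau$, write $\tau_{[F]}$ for its part attached to the sets $G$ with $G\setminus W=F$. For $j=r,r-1,\dots,0$ in turn, put $y_j=\sum_{|F|=j}\sigma_F\tau_{[F]}$ and replace $\tau$ by $\tau-Ay_j$. The map $J_W$ sends the original $\tau$ to $\sum_jy_j$. If $\tau$ is a coordinate vector attached to $G$, then only subsets $F$ of $G$ occur, which gives (2).

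For (1), suppose that at stage $j$ we have $\tau=Av$ with $v=\sum_{|F|\le j}v_F$ and $v_F\in\Lat_F$. This holds at stage $r$. For $|F|=j$ we then have $\tau_{[F]}=A_Fv_F$. So $y_j$ is integral, and $v_F-\sigma_F\tau_{[F]}\in\ker A_F$. By $(*)$ the same supposition holds at stage $j-1$. After stage $0$ we are left with $\tau=0$.
\end{proof}

We fix an integer $\ell\ge2$ that bounds the $1$-norms of $J_WAg$ and $\Pi_Wg$ for all anchors $W$ and elementary changes $g$. For any choice of base states $o_c$, the changes $e_{c,s}-e_{c,o_c}$ with $s\ne o_c$ form a basis of $\Lat$. Both $J_WAg$ and $\Pi_Wg$ are signed sums of at most $\ell$ of these basis vectors.

\subsection{From a network to its subnetworks}\label{sec:sub}

A set $G$ lies in about $n^{r-|G|}$ cells, so we measure statistics by the norm
\[
\|\tau\|=\max_G\, n^{|G|-r}\,|\tau_G|_\infty .
\]
Since $|G|<r$, an elementary change $g$ has $\|Ag\|=O(1/n)$.

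\begin{lm}[Stability of depth]\label{lm:stable}
There is $\varepsilon>0$ such that the following holds for $n$ large. Suppose that every type has at least $\delta n/2$ nodes, that $p\in\D_V$ has all coordinates at least $\delta$, and that $\|A(x-p)\|\le\varepsilon$. Then $x$ is $\delta/2$-deep.
\end{lm}

\begin{proof}
Let $\tau=A(x-p)$, and let $y$ be the average of $J_W\tau$ over all anchors. Then $y\in\Lat\otimes\mathbb R$, $Ay=\tau$, and
\[
|y_{c,s}|\le C\sum_G\mathbb P(c\subseteq G\cup W)\,|\tau_G|_\infty .
\]
There are $O(n^{j-i})$ sets $G$ with $|G|=j$ and $|G\cap c|=i$. For each of them the probability is $O(n^{i-r})$, and $|\tau_G|_\infty\le\varepsilon n^{r-j}$. Hence $|y_{c,s}|=O(\varepsilon)$. For small $\varepsilon$, the point $p+y\in\D_V$ shows that $x$ is $\delta/2$-deep.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:typical}]
Let $p_c$ be the conditional distribution of $x_c$ given the earlier cells. Each coordinate of $(A(x-p))_G$ is a sum of at most $n^{r-|G|}$ bounded martingale differences. Azuma's inequality and a union bound give $\|A(x-p)\|\le\varepsilon$ with probability $1-e^{-\Omega(n)}$. Now apply Lemma \ref{lm:stable} with $2\delta$ in place of $\delta$.
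\end{proof}

In the next lemma the network is arbitrary, and only the set of nodes is random.

\begin{lm}[Random subnetworks are deep]\label{lm:sample}
For all $b$ and $\eta>0$ there is $m_0=m_0(\delta,b,\eta)$ with the following property. Let $x$ be $\delta$-deep, let $B$ be a set of at most $b$ nodes, and let $S$ be a uniformly random subset of $V\setminus B$ of a given size $m\ge m_0$. Then the subnetwork of $x$ on $B\cup S$ is $\delta/2$-deep with probability at least $1-\eta$.
\end{lm}

\begin{proof}
In this proof constants may depend on $b$. Choose $p\in\D_V$ with coordinates at least $\delta$ and $Ap=Ax$. Let $\tau$ be the vector of statistics of the restriction of $x-p$ to the cells inside $B\cup S$.

Fix $G$, put $d=r-|G|$, and condition on $G\subseteq B\cup S$. The contributions of all cells $c\supset G$ to $(A(x-p))_G$ sum to zero. The cells for which $c\setminus G$ misses $B$ are all included with the same probability $O((m/n)^d)$. There are $O(n^{d-1})$ other cells, and $O(m^{d-1})$ of them are included. Hence $\Ex\,\tau_G=O(m^{d-1})$.

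Exchanging one node of $S$ alters $\tau_G$ by $O(m^{d-1})$. By Azuma's inequality for random subsets, $|\tau_G|_\infty\le\varepsilon m^d$ except with probability $e^{-\Omega(m)}$. So the expected number of sets $G\subseteq B\cup S$ that violate this bound tends to $0$ as $m\to\infty$. Also, with probability tending to $1$, every type has at least $\delta|B\cup S|/2$ nodes in $B\cup S$. Lemma \ref{lm:stable}, applied on $B\cup S$, finishes the proof.
\end{proof}

\subsection{From inapplicable changes to applicable ones}

\begin{defn}
Let $g$ be an elementary change at the cell $c$, not necessarily applicable at $x$, and let $S$ be a set of nodes disjoint from $c$. A \emph{patch} for $g$ at $x$, carried by $S$, is a change $\pi$ applicable at $x$ such that
\[
A\pi=Ag,\qquad N(\pi)\subseteq c\cup S,\qquad c\notin\supp\pi .
\]
\end{defn}

Every cell changed by a patch meets $S$. Therefore patches have disjoint supports if their carriers are disjoint and avoid the cells being imitated. Patches play the role that local decoding and absorbers play in the construction of designs \cite{KLP,Kee}. The difference is that here they must be found inside a network that we do not choose.

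\begin{eg}
In $p_1$, let $g$ turn the empty dyad $\{i,j\}$ into a reciprocated one. The obvious patch fills empty dyads $\{i,j^*\}$ and $\{i^*,j\}$ and empties a reciprocated dyad $\{i^*,j^*\}$. Suppose, however, that the reciprocated dyads form two cliques of size $n/2$, and that the other dyads take the remaining three states at random. This network is deep, but when $i$ and $j$ lie in different cliques no such $i^*,j^*$ exist. So patches of a prescribed shape need not exist.
\end{eg}

We use a theorem of Erd\H{o}s \cite{Erd}: for all $m$, $L$ and $\eta>0$, if $|V|$ is large enough, then every subset of $V^m$ of density at least $\eta$ contains a product $U_1\times\dots\times U_m$ with all $|U_a|=L$.

\begin{prop}[Existence of patches]\label{prop:patch}
There is $\kappa=\kappa(\delta)$ such that the following holds for $n$ large. If $x$ is $\delta$-deep and $g$ is elementary, then at least half of all $\kappa$-subsets of $V$ carry a patch for $g$ at $x$.
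\end{prop}

\begin{proof}
Let $c$ be the cell of $g$. It suffices to prove, for every $\delta$ and all large $n$, that $V\setminus c$ carries a patch. Indeed, we can then apply this statement with $\delta/2$ to the subnetworks on $c\cup S$ provided by Lemma \ref{lm:sample}.

\emph{Step 1: reduction to a blow-up.} Let $h$ be a large constant. Choose a random sequence of $rh$ distinct nodes outside $c$, and let $M_j$ be the set of its first $(r-j)h$ terms, so that $\emptyset=M_r\subset\dots\subset M_0$. The links of a deep network are deep, with the same $p$. By Lemma \ref{lm:sample} for the links, with probability at least $1/2$ the sequence has the following properties:
\begin{itemize}
\item[(a)] for each $F\subsetneq c$, the subnetwork on $M_{|F|}$ of the link of $F$ has the same statistics as a strictly positive point of the corresponding product of simplices;
\item[(b)] each set $M_{j-1}\setminus M_j$ has at least $2r$ nodes of each type.
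\end{itemize}
These properties depend only on the \emph{pattern} of the sequence, by which we mean the types and the labeled subnetwork on $c\cup M_0$. The number of patterns is bounded. So one pattern satisfying (a) and (b) occurs with density bounded away from zero. For any fixed $L$ and large $n$, the theorem of Erd\H{o}s gives disjoint \emph{parts} $U_1,\dots,U_{rh}$ of size $L$ such that all sequences in their product have this pattern.

Call a set of nodes \emph{transversal} if it has at most one node in each part. The states of the transversal cells are determined by the pattern. We may therefore let the parts be infinite, and look for a finitely supported patch on transversal cells. Since there are finitely many patterns, the patch will fit into parts of a bounded size $L$.

\emph{Step 2: induction over the links.} Let $\widehat M_j$ be the union of the parts that correspond to $M_j$. Call a vector $\tau$ \emph{attainable} if, for every finite set of forbidden cells, $\tau=A\pi$ for some applicable $\pi$ supported on finitely many transversal cells, none of them forbidden. Sums of attainable vectors are attainable, because we can realize the summands one after another on disjoint supports.

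Let $\Lat_j$ be the group of changes supported on finitely many transversal cells $F\cup R$ with $F\subseteq c$, $|F|=j$ and $R\subset\widehat M_j$. We prove by induction on $j$ that all vectors in $A\Lat_j$ are attainable. The case $j=r$, with $c$ forbidden, gives the required patch.

Fix $F\subseteq c$ with $|F|=j$. We first observe:
\begin{itemize}
\item[$(**)$] if $v\in\Lat_j$ is supported on cells containing $F$ and $A^Fv=0$, then $Av$ is attainable.
\end{itemize}
For $j=0$ we have $Av=0$. For $j>0$, apply Lemma \ref{lm:oct} with the nodes $i^*$ in distinct parts of $\widehat M_{j-1}\setminus\widehat M_j$. It expresses $Av$ as an element of $A\Lat_0+\dots+A\Lat_{j-1}$, which is attainable by induction.

This already settles $j=r$. Let $j<r$, and let $g'$ be an elementary change at a transversal cell $F\cup R$ with $R\subset\widehat M_j$. By $(**)$, it suffices to find an applicable $\pi\in\Lat_j$, supported on non-forbidden cells containing $F$, with $A^F\pi=A^Fg'$. The remainder $A(g'-\pi)$ can then be realized on other cells. So we work in the link of $F$, which has order $d=r-j\ge1$, on the node set $\widehat M_j$.

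\emph{Step 3: the construction in the link.} Call a node \emph{fresh} if it lies neither in $R$ nor in a forbidden cell. By (b), we can apply Lemma \ref{lm:oct} to $g'$ and the whole cell $R$, with fresh nodes $R^*$ such that $R\cup R^*$ is transversal. We obtain a change $g''$ with $A^Fg''=A^Fg'$. It is a sum of elementary changes on distinct cells inside $R\cup R^*$, none of them equal to $R$. It remains to bring these cells into the states at which $g''$ applies.

Choose a rational point $p$ as in (a), with common denominator $D$. In each part of $\widehat M_j$ choose $D$ nodes and label them by $\Z_D$. Do this so that the nodes of $R\cup R^*$ are among them and have label $0$, and all chosen nodes outside $R$ are fresh. For each cell $e\subseteq M_j$, choose a map $\varphi_e$ from $\Z_D$ to the states of $e$ that takes each value $s$ exactly $Dp_{e,s}$ times. Since $p$ is positive, we may prescribe $\varphi_e(0)$ freely. Now give each transversal cell of chosen nodes lying over $e$ the state
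\[
\varphi_e(\text{sum of the labels of its nodes}).
\]

This reassignment preserves the statistics of the link. Indeed, let $G$ be a transversal set of fewer than $d$ chosen nodes, lying over $\bar G\subset M_j$. For each $e\supset\bar G$ there are $D^{d-|G|}$ reassigned cells over $e$ that contain $G$, and their label sums are equidistributed. So the new contribution to $G$ is $D^{d-|G|}(A^Fp)_{\bar G}$, which equals the old one by (a). No other set $G$ is affected.

Prescribe the values $\varphi_e(0)$ so that $R$ keeps its state and $g''$ becomes applicable. The reassignment followed by $g''$ is the required change $\pi$, since every cell that it alters contains a fresh node.
\end{proof}

In particular, for large $n$ the carrier of a patch can be chosen to avoid any given bounded set of nodes.

\subsection{From patches back to the fiber}

Patches carry a connected component of one fiber to a component of a neighboring fiber. The components thus form a kind of covering space over the lattice points near $t$. We show that the loops we need can be contracted, so that the fiber has only one component. The refinement involving the set $B$ will be used in Section \ref{sec:gap}.

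\begin{theorem}[Markov bases of deep fibers]\label{thm:connect}
Let $K(\delta)=r+qw+2\ell\,\kappa(\delta/2)$. For every $b$ the following holds for $n\ge n_0(\delta,b)$. Let $x$ and $y$ lie in the same $\delta$-deep fiber, and let $B$ be a set of at most $b$ nodes. Then $x$ can be turned into $y$ by a sequence of applicable moves $v$, each of which has $|v|\le K(\delta)$ and $|N(v)\cap B|\le r$, and alters no cell inside $B$ on which $x$ and $y$ agree.
\end{theorem}

\begin{proof}
Call the cells inside $B$ on which $x$ and $y$ agree \emph{frozen}, and call the moves in the statement \emph{admissible}. Write $[z]$ for the set of networks reachable from $z$ by admissible moves. Put $t=Ax$ and $\kappa=\kappa(\delta/2)$, and fix an anchor $W$ disjoint from $B$. Every network $z$ below satisfies $\|Az-t\|=o(1)$ as $n\to\infty$, and so is $\delta/2$-deep by Lemma \ref{lm:stable}.

\emph{Step 1: transport.} For an elementary change $g$ at $c$, define $T_g[z]=[z+\pi]$, where $\pi$ is a patch for $g$ at $z$ carried by a $\kappa$-set disjoint from $B$. Such patches alter no frozen cell. The results of two patches with carriers $S$ and $S'$ differ by an admissible move inside $c\cup S\cup S'$. If $z$ and $z'$ differ by an admissible move $v$, then a patch whose carrier avoids $N(v)$ is applicable at both, and the results again differ by $v$. So $T_g$ is well defined. It obeys three rules.
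\begin{itemize}
\item[(R1)] $T_gT_{g'}=T_{g'}T_g$.
\item[(R2)] If $g_1,\dots,g_j$ are elementary changes at cells inside $c\cup W$, for one cell $c$, with $j\le\ell+1$ and $\sum Ag_i=0$, then $T_{g_j}\cdots T_{g_1}[z]=[z]$. In particular $T_{-g}$ inverts $T_g$.
\item[(R3)] If $g$ is applicable at $z$ and its cell is not frozen, then $T_g[z]=[z+g]$.
\end{itemize}
For (R1), use two patches with disjoint supports. For (R2), the successive patches add up to a move on at most $r+qw+(\ell+1)\kappa$ nodes, which meets $B$ only inside $c$. For (R3), the networks $z+g$ and $z+\pi$ differ by an admissible move.

\emph{Step 2: a closed walk.} Write $y-x$ as a sum of elementary changes, one for each cell on which $x$ and $y$ differ. Give each of them an independent uniform time in $\{1,\dots,n^{3r}\}$. With probability tending to $1$ the times are distinct. The sum of the changes up to a given time has expected statistics zero, because $A(y-x)=0$. By Hoeffding's inequality and a union bound, there is an ordering $g_1,g_2,\dots$ in which all partial sums have statistics of norm $O(\sqrt{\log n/n})$. By (R3), applying $T_{g_1},T_{g_2},\dots$ in turn carries $[x]$ to $[y]$.

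Fix base states, and use the resulting basis to identify $\Lat$ with a standard integer lattice. By (R2), we may replace each $T_{g_i}$ by a product of at most $\ell$ transports along signed basis vectors whose sum is $J_WAg_i$. Since $J_WA(y-x)=0$, we obtain a \emph{closed} nearest-neighbor walk
\[
0=u_0,u_1,\dots,u_L=0\quad\text{in }\Lat,\qquad L=O(n^r),\qquad \|Au_i\|=o(1).
\]
Transport along this walk carries $[x]$ to $[y]$. It remains to show that it fixes $[x]$.

\emph{Step 3: contracting the walk.} We may assume that $L>0$. Let $\xi$ have independent coordinates uniform on $[0,1)$, and round real vectors coordinatewise by $\langle\zeta\rangle=\lfloor\zeta+\xi\rfloor$. Put $Q=nL^2$ and
\[
\zeta_a(i,j)=(au_i+u_j)/Q,\qquad 0\le a<Q,\quad 0\le i,j\le L .
\]
For a fixed vector, the rounding errors are independent, bounded and centered, and $O(n^{r-|G|})$ of them affect the statistics of $G$. There are polynomially many vectors $\zeta_a(i,j)$, so with probability tending to $1$ we have $\|A\langle\zeta_a(i,j)\rangle\|=o(1)$ for all of them. Moreover, $\langle u_j/Q\rangle=0$ for all $j$ with probability at least $1-L^2/Q$. Fix $\xi$ with both properties.

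Let $\Gamma_a$ be the closed walk $(\langle au_i/Q\rangle)_{0\le i\le L}$, for $0\le a\le Q$. Its steps are signed basis vectors or zero. The walk $\Gamma_0$ is constant, and $\Gamma_Q$ is our walk.

For fixed $a<Q$, consider the map $(i,j)\mapsto\langle\zeta_a(i,j)\rangle$ on the grid $\{0,\dots,L\}^2$. Each grid edge changes one coordinate of $\zeta_a$ by at most $1$. The boundary of a grid square is therefore sent either to a unit square, possibly degenerate, or to a closed walk along one coordinate line. By (R1) and (R2), transport around it is trivial. So all monotone grid paths from $(0,0)$ to $(L,L)$ give the same transport.

The path through $(L,0)$ is sent to $\Gamma_a$ followed by a constant walk. The staircase along the diagonal is sent to $\Gamma_{a+1}$ with some points repeated. This is because the two edges of a stair change the same coordinate in the same direction, by $(a+1)/Q\le1$ in total. Hence $\Gamma_a$ and $\Gamma_{a+1}$ give the same transport for every $a$. It follows that $[y]=[x]$.
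\end{proof}

\section{The Spectral Gap of the Random Walk}\label{sec:gap}

We combine a discrete Bochner identity, as in Boudou, Caputo, Dai Pra and Posta \cite{BCDP}, with a reduction to systems of bounded size, in the manner of Knabe \cite{Kna} and Caputo \cite{Cap}. Such reductions normally require a numerical estimate for the gap of a small system. We replace that estimate by two facts: functions whose second differences vanish are affine, and affine functions relax quickly.

Throughout this section $K=K(\delta/4)$ and $\kappa=\kappa(\delta/8)$. A nonzero move is \emph{short} if $|v|\le K$, and sums over $v$ and $v'$ range over short moves.

\subsection{Three quadratic forms}

Consider any fiber on $n$ nodes with a distribution \eqref{eq:mu}, and let $\Ex$ denote expectation under $\mu$. Put $\nabla_vf(x)=f(x+v)-f(x)$ if $v$ is applicable at $x$, and $\nabla_vf(x)=0$ otherwise. The ratio $\omega_v=(\mu(x+v)/\mu(x))^{1/2}$ depends only on $v$ and the weights, and it lies between two positive constants.

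Call a pair $(v,v')$ \emph{linked} if $N(v)\cap N(v')$ is a cell that belongs to both supports. Call it \emph{free} if the supports are disjoint and $|N(v)\cap N(v')|\le r$. Writing $|v\cup v'|$ for $|N(v)\cup N(v')|$, we define
\begin{align*}
\E(f)&=\sum_v n^{-|v|}\,\omega_v\,\Ex(\nabla_vf)^2,\\
\B(f)&=\sum_{(v,v')\text{ linked}}n^{-|v\cup v'|}\,\omega_v\omega_{v'}\,\Ex[\nabla_vf\,\nabla_{v'}f],\\
\Q(f)&=\sum_{(v,v')\text{ free}}n^{-|v\cup v'|}\,\omega_v\omega_{v'}\,\Ex(\nabla_v\nabla_{v'}f)^2 .
\end{align*}
We also use the operators
\[
H=\sum_vn^{-|v|}\omega_v\nabla_v,\qquad H_c=\sum_{v:\ c\in\supp v}n^{r-|v|}\omega_v\nabla_v .
\]
Since $\mu(x)\omega_v=\mu(x+v)\omega_{-v}$, the operator $H$ is self-adjoint and $\E(f)=-2\,\Ex[fHf]$.

\begin{lm}\label{lm:forms}
On every fiber, with constants independent of $n$:
\begin{enumerate}
\item the bilinear form associated with $\B$ satisfies $|\B(f,f')|\le C\sqrt{\E(f)\E(f')}$;
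\item $n^{-r}\sum_c\Ex(H_cf)^2=\B(f)+O(1/n)\,\E(f)$;
\item $n^r\,\Ex(Hf)^2\ge\frac14\Q(f)+\B(f)-O(1/n)\,\E(f)$.
\end{enumerate}
\end{lm}

\begin{proof}
Boundedly many short moves have a given node set. So, for fixed $v$ and $j$,
\begin{equation}\label{eq:count}
\sum_{v':\ |N(v)\cap N(v')|\ge j}n^{-|v'|}=O(n^{-j}).
\end{equation}
Linked pairs have $|v\cup v'|=|v|+|v'|-r$, so (1) follows from \eqref{eq:count} with $j=r$ and the Cauchy--Schwarz inequality.

If the supports of $v$ and $v'$ meet and the pair is not linked, then the two moves share at least $r+1$ nodes. By \eqref{eq:count} with $j=r+1$, such pairs contribute $O(1/n)\E(f)$ when we expand the squares in (2) and (3). In both expansions the linked pairs contribute exactly $\B(f)$. This proves (2).

In (3) there remain the pairs with disjoint supports. Consider a square with corners $x$, $x+v$, $x+v'$, $x+v+v'$. At each corner one of $\pm v$ and one of $\pm v'$ is applicable, and the weight $\mu\,\omega_{\pm v}\omega_{\pm v'}$ is the same at all four corners. The four products $\nabla_{\pm v}f\,\nabla_{\pm v'}f$ add up to $(\nabla_v\nabla_{v'}f(x))^2$. So these pairs contribute
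\[
\frac14\sum_{\supp v\,\cap\,\supp v'=\emptyset}n^{r-|v|-|v'|}\,\omega_v\omega_{v'}\,\Ex(\nabla_v\nabla_{v'}f)^2 .
\]
This is at least $\Q(f)/4$, because $|v|+|v'|-r\le|v\cup v'|$ for free pairs.
\end{proof}

\subsection{Fibers of small networks}

We now consider $\delta/2$-deep fibers on $m$ nodes, where $m$ will be a large constant. The three forms are defined with $m$ in place of $n$. A function $f$ on a fiber is \emph{affine} if $f(y)-f(x)=\psi(y-x)$ for some linear functional $\psi$ on $\Lat$.

\begin{lm}[Short moves span the lattice]\label{lm:span}
Let $m$ be large, let $x$ be $\delta/2$-deep, let $W$ be an anchor, and let $g$ be an elementary change at $c$. Let $S_1,\dots,S_{2\ell}$ be independent uniform $\kappa$-sets. With probability at least $4^{-\ell}/2$, the vector $\Pi_Wg$ is a signed sum of at most $2\ell+1$ short moves that are applicable at $x$ and lie inside $c\cup W\cup S_1\cup\dots\cup S_{2\ell}$. In particular, the short moves applicable at $x$ generate $\K$.
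\end{lm}

\begin{proof}
Taking the states of $x$ as base states, write $\Pi_Wg=\sum_{i\in I}g_i-\sum_{i\in I'}g_i$. There are at most $\ell$ terms, and each $g_i$ is an elementary change inside $c\cup W$ that is applicable at $x$. With probability at least $4^{-\ell}-O(1/m)$, the random sets are pairwise disjoint, avoid $c\cup W$, and carry patches $\pi_i^+$ for $g_i$ and $\pi_i^-$ for $-g_i$, each set being used for at most one patch. Then
\[
\Pi_Wg=\sum_{I}(g_i+\pi_i^-)-\sum_{I'}(g_i+\pi_i^-)+\sum_{I'}(\pi_i^++\pi_i^-)-\Bigl(\sum_I\pi_i^-+\sum_{I'}\pi_i^+\Bigr).
\]
Each expression in parentheses is a sum of applicable changes with disjoint supports, lies in $\K$, and involves at most $K$ nodes.
\end{proof}

\begin{prop}[Vanishing second differences]\label{prop:rigid}
Let $m$ be large. A function $f$ on a $\delta/2$-deep fiber has $\Q(f)=0$ if and only if it is affine.
\end{prop}

\begin{proof}
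Affine functions clearly have $\Q(f)=0$. Conversely, assume that $\Q(f)=0$. Fix $x$ in the fiber, and write $\phi(v)=f(x+v)-f(x)$ for any move $v$ applicable at $x$, short or not.

\emph{Step 1.} Fix $b$. We claim that, for $m$ large in terms of $b$,
\begin{equation}\label{eq:add}
\phi(v+v')=\phi(v)+\phi(v')
\end{equation}
whenever $v$ and $v'$ have disjoint supports and $B=N(v)\cup N(v')$ has at most $b$ nodes.

By Lemma \ref{lm:sample}, there are disjoint sets $S$ and $S'$ outside $B$, of large constant size, such that the subnetworks of $x$ on $B\cup S$ and on $B\cup S'$ are $\delta/4$-deep. Theorem \ref{thm:connect} gives a path of short moves from $x$ to $x+v$ inside $B\cup S$, and one from $x$ to $x+v'$ inside $B\cup S'$. The first path alters only cells that lie in $\supp v$ or meet $S$, and similarly for the second. So the two paths alter disjoint sets of cells. Their moves can share nodes only in $B$, and each has at most $r$ nodes there. Thus every move of the first path forms a free pair with every move of the second. The two paths span a grid in the fiber, and the second difference of $f$ vanishes on each of its squares. Summing over the squares gives \eqref{eq:add}.

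\emph{Step 2.} Suppose that $\sum_iv_i=\sum_jv'_j$, where the moves are applicable at $x$, have at most $2K$ nodes each, and number at most $1+(2K)^r(2\ell+1)$. We claim that $\sum_i\phi(v_i)=\sum_j\phi(v'_j)$.

Each move is a sum of elementary changes applicable at $x$, and these elementary changes form a basis of $\Lat$. So their occurrences on the two sides can be matched. Write $g_\alpha$ for the change at the matched occurrence $\alpha$. Choose patches $\pi^\pm_\alpha$ for $\pm g_\alpha$, with carriers that are pairwise disjoint and avoid the nodes of all the moves. For each of the moves $v$, summing over its occurrences $\alpha$, we have
\[
v+\sum_\alpha(\pi^+_\alpha+\pi^-_\alpha)=\tilde v+\sum_\alpha(g_\alpha+\pi^-_\alpha),\qquad\text{where }\tilde v=\sum_\alpha\pi^+_\alpha .
\]
Both sides are sums of applicable moves with disjoint supports. All of this takes place on a number $b$ of nodes that does not depend on $m$, so \eqref{eq:add} gives
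\[
\phi(v)=\phi(\tilde v)+\sum_\alpha\bigl[\phi(g_\alpha+\pi^-_\alpha)-\phi(\pi^+_\alpha+\pi^-_\alpha)\bigr].
\]
Sum this identity over the $v_i$, and separately over the $v'_j$. The terms in brackets give the same total on both sides. By \eqref{eq:add}, the terms $\phi(\tilde v)$ add up on both sides to the value of $\phi$ at the sum of all the $\pi^+_\alpha$. This proves the claim.

\emph{Step 3.} Fix an anchor $W$. For each basis vector $g=e_{c,s}-e_{c,x_c}$, choose a representation $\Pi_Wg=\sum\pm v_i$ as in Lemma \ref{lm:span}, and put $\psi_x(g)=\sum\pm\phi(v_i)$. This defines a linear functional $\psi_x$. A move $v$ applicable at $x$ with $|v|\le2K$ is a sum of at most $(2K)^r$ basis vectors, and $v=\Pi_Wv$. By Step 2, $\phi(v)=\psi_x(v)$.

Now let $v$ be a short move applicable at $x$, and $v'$ a short move applicable at $x+v$. Then $v+v'$ is applicable at $x$, and
\[
\psi_{x+v}(v')=f(x+v+v')-f(x+v)=\psi_x(v+v')-\psi_x(v)=\psi_x(v').
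\]
By Lemma \ref{lm:span}, $\psi_{x+v}$ and $\psi_x$ agree on $\K$. By Theorem \ref{thm:connect}, the restriction of $\psi_x$ to $\K$ does not depend on $x$, and summing along paths shows that $f$ is affine.
\end{proof}

\begin{prop}[Affine functions]\label{prop:affine}
There is $\gamma_1>0$, independent of $m$, such that for all large $m$ every affine function on a $\delta/2$-deep fiber satisfies $\B(f)\ge\gamma_1\E(f)$.
\end{prop}

\begin{proof}
Let $\psi$ be a linear part of $f$. Fix base states $o_c$ and put $h^W_c(s)=\psi(\Pi_W(e_{c,s}-e_{c,o_c}))$. For every $x$ in the fiber, Lemma \ref{lm:span} gives
\[
h^W_c(s)^2\le C\sum_v\mathbb P\bigl(N(v)\subseteq c\cup W\cup S_1\cup\dots\cup S_{2\ell}\bigr)\,(\nabla_vf(x))^2 .
\]
When $c$ and $W$ are also chosen uniformly, the probability is $O(m^{-|v|})$. Averaging over $c$, $W$ and $x$, we find an anchor for which the functions $h_c=h_c^W$ satisfy
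\[
m^{-r}\sum_{c,s}h_c(s)^2\le C\,\E(f).
\]

Since $\Pi_W$ is the identity on $\K$, the function $f$ differs from $\sum_ch_c(x_c)$ by a constant on the fiber. Substitute this into one of the two factors $\nabla_vf$ in $\E(f)$, and use the symmetry $(x,v)\mapsto(x+v,-v)$. We get
\[
\E(f)=-2m^{-r}\sum_c\Ex\bigl[h_c(x_c)\,H_cf\bigr].
\]
The Cauchy--Schwarz inequality and Lemma \ref{lm:forms}(2) now give
\[
\E(f)^2\le C\,\E(f)\bigl(\B(f)+O(1/m)\E(f)\bigr),
\]
and the result follows for large $m$.
\end{proof}

\begin{cor}\label{cor:local}
There is $\gamma_2>0$ such that for every large $m$ there is $C_m\ge1$ with
\[
\B(f)\ge\gamma_2\,\E(f)-C_m\Q(f)
\]
for all $\delta/2$-deep fibers on $m$ nodes, all distributions \eqref{eq:mu} and all functions $f$.
\end{cor}

\begin{proof}
Write $f=f_0+f_1$, with $f_0$ affine and $f_1$ orthogonal to the affine functions under the uniform distribution. Up to relabeling there are finitely many fibers on $m$ nodes, and the weights alter $\E$ and $\Q$ by factors bounded in terms of $m$. So Proposition \ref{prop:rigid} gives $\E(f_1)\le C'_m\Q(f_1)=C'_m\Q(f)$. By Proposition \ref{prop:affine} and Lemma \ref{lm:forms}(1),
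\[
\B(f)\ge\tfrac12\gamma_1\E(f_0)-C\,\E(f_1)\ge\tfrac14\gamma_1\E(f)-C'\E(f_1).\qedhere
\]
\end{proof}

\subsection{From small networks back to the fiber}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be a function on a $\delta$-deep fiber with $n$ nodes, where $n$ is large, and let $M$ be a uniformly random set of $m$ nodes. Fixing the states of the cells not inside $M$ splits the fiber into fibers on $M$, each with a distribution of the form \eqref{eq:mu}. Let $\bar\E$, $\bar\B$ and $\bar\Q$ be the averages of the three forms of $f$ on these small fibers, over $M$ and over the fixed states drawn from $\mu$.

A set $Z$ of at most $2K$ nodes satisfies $m^{-|Z|}\,\mathbb P(Z\subseteq M)=(1+O(1/m))\,n^{-|Z|}$. Using \eqref{eq:count} for the error in $\bar\B$, we obtain
\[
\bar\E=(1+O(1/m))\E(f),\qquad \bar\Q=(1+O(1/m))\Q(f),\qquad \bar\B=\B(f)+O(1/m)\E(f).
\]
The small fibers that are not $\delta/2$-deep contribute to $\bar\E$ the amount
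\[
\sum_{x,v}\mu(x)\,m^{-|v|}\omega_v\,(\nabla_vf(x))^2\;\mathbb P\bigl(N(v)\subseteq M\text{ and $x$ is not $\delta/2$-deep on $M$}\bigr).
\]
By Lemma \ref{lm:sample} with $B=N(v)$, this is at most $\eta_m\E(f)$, where $\eta_m\to0$ as $m\to\infty$, uniformly in $n$.

Apply Lemma \ref{lm:forms}(1) on these small fibers and Corollary \ref{cor:local} on the others. Since $\gamma_2$ does not depend on $m$, we can fix $m$ so large that
\begin{equation}\label{eq:global}
\B(f)\ge\tfrac12\gamma_2\,\E(f)-2C_m\Q(f).
\end{equation}
By Lemma \ref{lm:forms}(2) we also have $\B(f)\ge-O(1/n)\E(f)$. Take the convex combination of these two bounds that gives weight $1/(8C_m)$ to \eqref{eq:global}, and insert it into Lemma \ref{lm:forms}(3). The terms in $\Q$ cancel, and for large $n$,
\[
n^r\,\Ex(Hf)^2\ge\gamma_3\,\E(f),\qquad \gamma_3=\frac{\gamma_2}{32C_m}.
\]
Hence every nonzero eigenvalue of $-H$ is at least $2\gamma_3n^{-r}$. By Theorem \ref{thm:connect}, the kernel of $H$ consists of the constants. Therefore
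\begin{equation}\label{eq:poincare}
\E(f)\ge4\gamma_3\,n^{-r}\Var_\mu(f).
\end{equation}

Choose $k\ge K$ so large that the above holds for all $n\ge k$. Part (1) of the theorem follows from Theorem \ref{thm:connect} for $n\ge k$, and is trivial for $n<k$.

For part (2), the $k$-node walk selects a set containing $N(v)$ with probability $\Omega(n^{-|v|})$. If $v$ is applicable, the walk then performs $v$ with probability bounded below. So its Dirichlet form is at least a constant times $\E$, and \eqref{eq:poincare} gives the lower bound on the gap. For the upper bound, let $f$ be a nonconstant function of a single cell $c$. Its Dirichlet form is at most $\mathbb P(c\subseteq S)\Var_\mu(f)\le(k/n)^r\Var_\mu(f)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} shows that, for these models, the need for large moves and slow mixing are confined to the vicinity of the boundary of the marginal polytope. The theorem does not describe the minimal generators of the toric ideal, and so it does not settle the conjecture of \cite{PRF} on lifts and overlaps. It does show that, on deep fibers, the applicable moves of the subnetworks of one fixed size are enough.

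There are two limitations. First, the value of $k$ produced by Proposition \ref{prop:patch} is far too large for computation. Example \ref{eg:lower} shows that $k$ must grow at least like $\log(1/\delta)$ for three-way tables. For $p_1$ itself, we do not know whether one value of $k$ works for all $\delta$ once $n$ is large in terms of $\delta$. Second, $\delta$ is fixed, so the theorem concerns dense networks and says nothing about networks with bounded degrees.

Finally, the relaxation time is optimal, but the resulting bound $O(n^{2r})$ on the burn-in probably is not. We expect the walk to mix about as soon as it has visited every cell.

\begin{conj}
In the setting of Theorem \ref{thm:main}, for $k$ large enough, the total variation mixing time of the $k$-node walk is $O(n^r\log n)$.
\end{conj}

\end{document}
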